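# The Sample Complexity of Temporal Inference with Finite Factored Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite factored sets allow temporal order to be inferred from a distribution on a sample space with no preferred variables. We determine how many samples this takes when the $n$ observable outcomes are a random subdivision of a fixed model with generic parameters. The model becomes distinguishable from structureless noise at $e^{(2\kappa+o(1))n}$ samples, where $\kappa$ is a minimum ratio of entropy to codimension. It follows that there are models whose exact distributions prove any prescribed order of given variables, while subexponentially many samples do no better than a blind guess. In Garrabrant's three-bit example, with only two of the bits named, $2^{(2/3+o(1))n}$ samples suffice to find the direction of time, and for nearly fair coins they are necessary. Learning the whole orthogonality database takes $25^{n+o(n)}$ samples in the worst case over models. The lower bounds allow unlimited computation.

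## 1 Introduction

### 1.1 Temporal Inference without Variables

Causal discovery in the style of Pearl begins with a list of variables. Garrabrant (2021) showed how to do without the list. He treats every partition of the sample space as a variable, reads conditional independence as *conditional orthogonality* in a finite factored set, and deduces from the orthogonality facts that some partitions come before others. In his Section 7.1.3 he suggests that this could lead to inference from raw data.

These deductions take exact independence facts as input, and so does the subsequent theory (Garrabrant et al. 2024; Mayer 2024). We ask what remains when the input is a finite sample.

We study the situation for which the framework was designed: the process is simple, but nobody has said which features of an outcome matter. A fixed factored set model produces one of a few *states*. Each state is subdivided at random into many observable *outcomes*, $n$ in all. Some variables may be *named*, meaning that the learner knows their values on every outcome. The remaining variables must be discovered.

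The subdivision preserves every temporal relation that the model's orthogonality facts imply. Its effect on the required sample size is drastic. In Garrabrant's Example 2, a variable $V$ helps to prove that $Y$ is before $Z$. If all three are named, any sample size tending to infinity distinguishes this from the mirror-image model, in which $Z$ is before $Y$. If $V$ is not named and the coins are nearly fair, the requirement is about $2^{2n/3}$ samples. For outcomes that are bit strings, this is doubly exponential in their length.

The exponent has a simple explanation. There are about $e^{nH}$ candidates for a missing variable of entropy $H$. A candidate satisfies $r$ constraints to within $\delta$, by accident, with probability about $\delta^r$. Since $N$ samples resolve probabilities to about $N^{-1/2}$, accidents should occur until $N$ reaches $e^{2nH/r}$. Our main task is to prove that they conceal the true structure from every method, including methods that never test for independence.

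We know of no earlier finite-sample bounds for factored sets. For graphical models on given variables, Robins et al. (2003) showed that causal discovery is not uniformly consistent, and Uhler et al. (2013) showed that nearly unfaithful Gaussian models can fill most of the parameter space of a large graph. Our bounds concern a fixed model and a fixed prior, and are caused by the missing names.

The second moment method we use comes from random number partitioning (Karmarkar et al. 1986) and from the pseudorandomness of subset sums (Impagliazzo and Naor 1996). Kızıldağ (2023) studies a planted version of the partitioning problem. Here the planted constraints are nonlinear and simultaneous, and a coarsening of the hidden variable may be easier to find than the variable itself. The resulting minimum over coarsenings resembles the densest-subgraph formula of Bollobás (1981).

### 1.2 Overview

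Section 2 recalls factored set models and defines random subdivisions. Section 3 proves that a sufficiently blurred distribution on states leaves no trace in its subdivision. In Section 4, we use this to prove the threshold theorem.

Section 5 applies the theorem to arbitrary temporal orders, to Garrabrant's two examples, and to learning the orthogonality database. Section 6 discusses the scope of the results and some open questions.

## 2 Databases and Subdivisions

### 2.1 Factored Set Models

We begin with the notions we need from Garrabrant (2021). For partitions, $R\geq W$ means that $R$ is finer than $W$, and $\mathrm{Dis}$ is the partition into singletons. Logarithms are natural.

**Definition 1 (history and time).** Up to isomorphism, a nonempty finite factored set is a product $S=\prod_{b\in B}S_b$ of finitely many finite sets of size at least 2. We identify the factor $b$ with its coordinate partition.

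The *history* $h(X)$ of a partition $X$ of $S$ is the smallest set of factors that determines $X$. Equivalently, $b\in h(X)$ if some two elements differing only in $b$ lie in different parts of $X$. We say that $X$ and $Y$ are *orthogonal* if their histories are disjoint, and that $X$ is *strictly before* $Y$ if $h(X)\subsetneq h(Y)$.

We use conditional orthogonality only through the fundamental theorem.

**Theorem 1 (Garrabrant 2021, Theorem 3).** *Partitions $X$ and $Y$ of a finite factored set are orthogonal given $Z$ if and only if they are independent given $Z$ in every product distribution.*

**Definition 2 (models and databases).** A *model* of a finite set $\Lambda$ is a finite factored set $S$ together with a map $f:S\to\Lambda$. It is *surjective* if $f$ is.

An *orthogonality database* $D$ asserts, for some triples $(X,Y,Z)$ of partitions of $\Lambda$, that $X$ is orthogonal to $Y$ given $Z$, and denies this for some others. A model *models* $D$ if the pullbacks under $f$ satisfy these assertions and denials. We call $D$ *consistent* if it has a model. We write $X<_DY$ if $f^{-1}(X)$ is strictly before $f^{-1}(Y)$ in every model of $D$.

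For a model $M$, let $D(M)$ be the database recording the status in $M$ of every triple.

### 2.2 The Database of a Distribution

Let $\Delta(\Lambda)$ be the set of strictly positive distributions on $\Lambda$. For $Q\in\Delta(\Lambda)$ and a partition $R$, let $Q_R\in\Delta(R)$ be the distribution of the part.

**Definition 3.** For a distribution $P$, the database $D(P)$ asserts orthogonality for the triples that are conditionally independent under $P$, and denies it for all others. For pairwise disjoint events, put
$$\det\nolimits_P(E_1,E_2,E_3,E_4)=P(E_1)P(E_4)-P(E_2)P(E_3).$$

Independence of $X$ and $Y$ given $Z$ means that, for all parts $x,y,z$, the determinant vanishes on the four sets into which $x$ and $y$ cut $z$. Thus the vanishing determinants determine $D(P)$.

**Definition 4 (parameters and priors).** The parameter space of a surjective model $M$ is $\Theta=\prod_{b\in B}\Delta(S_b)$. For $\theta\in\Theta$, let $Q^\theta\in\Delta(\Lambda)$ be the image of the product distribution under $f$. A *prior* is an absolutely continuous probability measure on $\Theta$.

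**Proposition 1.** *For a surjective model $M$, we have $D(Q^\theta)=D(M)$ for almost every $\theta$.*

*Proof.* Each determinant is a polynomial in $\theta$. By Theorem 1, the polynomials belonging to an orthogonal triple vanish identically. For any other triple, one of them is nonzero somewhere in the closure of $\Theta$, and hence almost everywhere. There are finitely many triples. ∎

### 2.3 Random Subdivisions

Fix a set $\Lambda$ of $K$ states and a partition $W$ of $\Lambda$, representing the joint value of the named variables. If nothing is named, $W=\{\Lambda\}$. Let $\Omega=\{1,\dots,n\}$.

To *divide* a mass $m$ among a nonempty set $E$ is to give its elements the masses $m\sigma(\omega)$, where $\sigma$ is drawn uniformly from $\Delta(E)$.

**Definition 5 (planted and null experiments).** Let $\nu$ be a probability measure on $\Delta(\Lambda)$. Draw $Q$ from $\nu$, and draw a *labelling* $g:\Omega\to\Lambda$ whose values are independent with law $Q$. Let $u(\omega)$ be the part of $W$ containing $g(\omega)$. Form a distribution $P$ on $\Omega$ in one of two ways.

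1. In the *planted* experiment, divide $Q(a)$ among $g^{-1}(a)$, independently for each $a\in\Lambda$.
2. In the *null* experiment, divide $Q(w)$ among $u^{-1}(w)$, independently for each $w\in W$.

If one of the sets involved is empty, let $P$ give every outcome mass $1/n$.

The learner sees $u$ and $N\geq1$ independent samples from $P$. The laws of these data are $\mathsf{Plant}_{n,N}(\nu)$ and $\mathsf{Null}_{n,N}(\nu)$. We write $N=\infty$ for the law of $(u,P)$ itself. For a model with prior $\pi$, we write $\pi$ in place of the law $\nu$ of $Q^\theta$.

The null law depends only on the law of $Q_W$. Throughout, the model and prior are fixed as $n\to\infty$, so $g$ is surjective with probability tending to 1.

The next proposition says that, given exact probabilities, subdivision does no harm.

**Proposition 2.** *Fix a surjective model $M$ and a prior. Almost surely on the event that $g$ is surjective, the following hold.*

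1. *In the planted experiment, $D(P)$ is consistent, and $X<_{D(M)}Y$ implies $g^{-1}(X)<_{D(P)}g^{-1}(Y)$.*
2. *In the null experiment, if $Q_W$ has a density, then $D(P)$ is the database of the one-factor model $S=\Omega$. In particular, $X<_{D(P)}Y$ fails whenever $X$ has more than one part.*

*Proof.* For part 1, extend $M$ by adding a factor with value set $g^{-1}(a)$ for each state $a$, omitting those with only one value. Map an element to the outcome selected by the factor belonging to its state. This is a surjective model of $\Omega$. Given $g$, it generates $P$ from absolutely continuous parameters. By Proposition 1, it almost surely models $D(P)$.

We have $g_*P=Q^\theta$. Thus composing any model of $D(P)$ with $g$ gives a model of $D(Q^\theta)=D(M)$, which proves the implication.

For part 2, $P$ has a density on $\Delta(\Omega)$, so Proposition 1 applies to the one-factor model. In that model, every partition with more than one part has the largest possible history. ∎

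## 3 Hiding a Partition

### 3.1 Uniform Divisions

We measure $\Delta(R)$ by deleting one coordinate, and a fibre $\{Q:Q_R=\zeta\}$ by deleting one coordinate from each part of $R$. A zero-dimensional space has measure 1. With these conventions, integrating over $\Delta(\Lambda)$ is the same as integrating over fibres and then over $\Delta(R)$. Implicit constants never depend on $n$.

**Lemma 1.** *Let $\sigma$ be uniform on $\Delta(E)$, where $|E|=m$. Partition $E$ into sets $E_1,\dots,E_k$ of sizes $m_1,\dots,m_k\geq1$.*

1. *The vector $(\sigma(E_i))_i$ has the Dirichlet distribution with parameters $(m_i)_i$. It is independent of the distributions $\sigma(\cdot\mid E_i)$, which are independent and uniform.*
2. *Its density is log-concave and at most $m^{k-1}$.*
3. *For $E',E''\subseteq E$,*
$$\operatorname{Cov}(\sigma(E'),\sigma(E''))=\frac1{m+1}\left(\frac{|E'\cap E''|}{m}-\frac{|E'||E''|}{m^2}\right).$$
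4. *If $k$ is fixed, $m\to\infty$, and the ratios $m_i/m$ have positive limits, then $\sqrt m\,(\sigma(E_i)-m_i/m)_i$ converges in distribution to a centred Gaussian with the limiting covariances.*

*Proof.* Parts 1, 3 and 4 are standard, and follow by writing $\sigma$ as a normalized vector of independent exponential variables. The density in part 2 is
$$\frac{(m-1)!}{\prod_i(m_i-1)!}\prod_i x_i^{m_i-1}.$$
This is log-concave, and equals $(m-1)!/(m-k)!$ times a multinomial probability. ∎

We also use the following facts.

- **Linear images.** A density bounded by $L$ on a fixed bounded set has, under a fixed linear map, an image with density $O(L)$ on the image affine space. A linear image of a log-concave density is log-concave (Prékopa 1973).
- **Local limits.** If log-concave densities converge in distribution to a continuous density, then they converge to it uniformly (Cule and Samworth 2010, Proposition 2).
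- **Counting.** Let $R\geq W$. Call $\gamma:\Omega\to R$ *compatible* with $u$ if $\gamma(\omega)\subseteq u(\omega)$ for all $\omega$. The number of compatible maps with a given attainable vector of frequencies lies between $(n+1)^{-K}e^{nH}$ and $e^{nH}$, where $H$ is the conditional entropy of $R$ given $W$ under those frequencies. This is the usual estimate for multinomial coefficients, applied within each part of $W$.

### 3.2 The Hiding Lemma

Write $H_Q(R\mid W)$ for the conditional entropy of $R$ given $W$ under $Q$. The following lemma lets the learner see $P$ exactly. It requires instead that no marginal of $Q$ finer than $Q_W$ be too concentrated.

**Lemma 2 (hiding).** *Let $W\neq\mathrm{Dis}$, let $\mathcal Q\subset\Delta(\Lambda)$ be compact, and let $\varepsilon>0$. Put $\eta_R=\min_{Q\in\mathcal Q}H_Q(R\mid W)$. Let $\nu_n$ be probability densities vanishing outside $\mathcal Q$. Suppose that, for large $n$,*
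$$\int_{Q_R=\zeta}\nu_n\leq e^{n(\eta_R-\varepsilon)}\qquad\text{for all }R>W\text{ and }\zeta\in\Delta(R).\tag{1}$$
*Then the total variation distance between $\mathsf{Plant}_{n,\infty}(\nu_n)$ and $\mathsf{Null}_{n,\infty}(\nu_n)$ tends to 0.*

*Proof.* Put $n_a=|g^{-1}(a)|$, $n_w=|u^{-1}(w)|$, and $\bar Q=(n_a/n)_a$. The triple $T=(u,\bar Q,Q_W)$ has the same law in both experiments. It suffices to bound the expected distance between the two conditional laws of $P$ given $T$.

*Step 1: the likelihood ratio.* Let $A$ be the fibre over $Q_W$, and let $G$ be the set of labellings compatible with $u$ that have the counts $n_a$. The probability of a labelling given $Q$ depends only on its counts. Therefore, given $T$, the labelling is uniform on $G$ and independent of $Q$. Let $\varphi$ be the conditional density of $Q$ on $A$.

Fix $\lambda>0$, and define
$$\mathcal B=\{x\in A:\|x-\bar Q\|_2\leq\lambda/\sqrt n\},\qquad \varphi_\lambda=\varphi\,1_{\mathcal B},\qquad m=\int_A\varphi_\lambda .$$
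Since $\mathbb E\|Q-\bar Q\|_2^2\leq1/n$, we have $\mathbb E(1-m)\leq\lambda^{-2}$.

Call $T$ *good* if $m>0$ and the joint density of $(\bar Q,Q_W)$, with counting measure in the first argument, is at least $n^{-K-1}$ at the observed value. There are at most $(n+1)^K$ values of $\bar Q$, so the second condition fails with probability $O(1/n)$.

For good $T$, Bayes' rule gives
$$\varphi\leq n^{K+1}\nu_n\quad\text{on }A.\tag{2}$$
Also, $\mathcal B$ meets $\mathcal Q$. So for large $n$, the coordinates of $\bar Q$ and of all points of $\mathcal B$ are bounded away from 0. The estimates below are uniform over good $T$.

Let $\mathbb E_0$ denote expectation in the null experiment given $T$. From now on, $g$ and $g'$ denote fixed elements of $G$. Under the null law, $g_*P$ has a positive density $p$ on $A$, the same for all $g$. By Lemma 1, conditioning on $g_*P$ leaves independent uniform divisions within the fibres of $g$. The planted law therefore has density
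$$L(P)=\frac1{|G|}\sum_{g\in G}\frac{\varphi(g_*P)}{p(g_*P)}$$
with respect to the null law.

Define $L_\lambda$ in the same way using $\varphi_\lambda$. Then $0\leq L_\lambda\leq L$ and $\mathbb E_0L_\lambda=m$. Hence the conditional distance is
$$\tfrac12\mathbb E_0|L-1|\leq(1-m)+\tfrac12\sqrt{\mathbb E_0L_\lambda^2-m^2}.\tag{3}$$
We will show that $\mathbb E_0L_\lambda^2\leq m^2+o(1)$. This second moment is the average over $G\times G$ of
$$J(g,g')=\mathbb E_0\left[\frac{\varphi_\lambda(g_*P)}{p(g_*P)}\cdot\frac{\varphi_\lambda(g'_*P)}{p(g'_*P)}\right].$$

*Step 2: typical pairs.* Let $n_{aa'}=|g^{-1}(a)\cap g'^{-1}(a')|$. Call $(g,g')$ *typical* if
$$|n_{aa'}-n_an_{a'}/n_w|\leq n^{2/3}\qquad\text{for all }w\in W\text{ and }a,a'\in w.$$
By Hoeffding's (1963) inequality for sampling without replacement, the fraction of atypical pairs is at most $2K^2e^{-2n^{1/3}}$.

For a typical pair and large $n$, all these $n_{aa'}$ are positive. The masses of the corresponding intersections form one scaled Dirichlet table for each $w$, and the tables are independent. Their row sums are $g_*P$ and their column sums are $g'_*P$. Hence $(g_*P,g'_*P)$ has a log-concave density $p_{g,g'}$ on $A\times A$.

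We claim that, uniformly over typical pairs and $x,y\in\mathcal B$,
$$p_{g,g'}(x,y)=(1+o(1))\,p(x)p(y),\qquad p(x)\geq1.\tag{4}$$
It suffices to check this along sequences with $\bar Q\to q\in\mathcal Q$.

Let $\mu(a)=Q(w)n_a/n_w$, for $a\in w$, be the mean of $g_*P$. Since $\mathcal B$ is nonempty, $Q(w)=n_w/n+O(n^{-1/2})$. Thus $\sqrt n(\mathcal B-\mu)$ stays bounded.

By Lemma 1, $\sqrt n(g_*P-\mu,\;g'_*P-\mu)$ converges to a centred Gaussian. The covariances between its two halves vanish, because the pair is typical. Within either half, the covariance of coordinates $a,a'\in w$ is
$$q(a)1_{a=a'}-q(a)q(a')/q(w),$$
and coordinates in different parts of $W$ are uncorrelated. This covariance is nondegenerate on the direction space of $A$.

By log-concavity, the rescaled joint and marginal densities converge uniformly. The joint limit is the product of the marginal limits, which are bounded below on bounded sets. This gives the first half of (4). It also gives $p\geq c\,n^{\dim A/2}$ on $\mathcal B$ for some $c>0$, which implies the second half because $\dim A\geq1$.

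It follows from (4) that $J(g,g')\leq(1+o(1))m^2$ for typical pairs.

*Step 3: the remaining pairs.* For any pair, join two states whenever both occur as values of $g'$ on a single fibre of $g$. Let $R(g,g')$ be the partition into connected components. Then $R(g,g')\geq W$. Fix a pair, and write $R=R(g,g')$.

Condition on $g_*P=x\in\mathcal B$. Each fibre of $g$ is sent by $g'$ into a single part of $R$, so $(g'_*P)_R$ has a determined value $\zeta$.

The nonzero entries of row $a$ of the table of intersection masses form a Dirichlet vector scaled by $x(a)$, and the rows are independent. By Lemma 1, their joint density is $n^{O(1)}$. Moving mass within rows moves the column sums in the directions $e_{a'}-e_{a''}$, for joined states $a',a''$. These directions span exactly the vectors that sum to zero on each part of $R$. There are only finitely many patterns of nonzero entries, so $g'_*P$ has conditional density $n^{O(1)}$ on the fibre over $\zeta$.

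Using $p\geq1$ on $\mathcal B$, we obtain
$$J(g,g')\leq n^{O(1)}\sup_\zeta\int_{y_R=\zeta}\varphi_\lambda(y)\,dy,\tag{5}$$
where the supremum is over fibres contained in $A$.

If $R=W$, the right side is $n^{O(1)}$. Atypical pairs of this kind therefore contribute $o(1)$ to the average.

If $R>W$, then (1), (2) and (5) give $J(g,g')\leq n^{O(1)}e^{n(\eta_R-\varepsilon)}$. We must bound how often this happens. Fix $g$ and draw $g'$ uniformly from $G$. The map $\omega\mapsto[g'(\omega)]_R$ is uniform among the compatible maps with frequencies $\bar Q_R$. There are at least $e^{n\eta_R-o(n)}$ of these, since $\bar Q$ is within $o(1)$ of $\mathcal Q$. At most $K^K$ of them are constant on every fibre of $g$. The pairs with $R(g,g')=R$ therefore contribute at most $e^{-\varepsilon n+o(n)}$.

Summing over the finitely many $R$ gives $\mathbb E_0L_\lambda^2\leq m^2+o(1)$. When $m=0$, the conditional distance is trivially at most $1-m$. By (3), the expected distance is at most $\lambda^{-2}+o(1)$. Since $\lambda$ was arbitrary, the lemma follows. ∎

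## 4 Entropy and Codimension

### 4.1 The Exponent of a Model

Fix a surjective model of $\Lambda$. We first count the constraints that it places on each partition.

**Definition 6 (codimension).** For a partition $R$ of $\Lambda$, let $d(R)$ be the largest rank of the derivative of $\theta\mapsto Q^\theta_R$ on $\Theta$. The *codimension* of $R$ is
$$r(R)=|R|-1-d(R).$$
A parameter is *regular* if the largest rank is attained there for every $R$.

The maps are polynomial, so the regular parameters form an open set of full measure. If $r(R)=0$, every coarsening of $R$ also has codimension 0, and $Q^\theta_R$ has a density under every prior.

**Definition 7 (exponent).** Suppose that $r(W)=0$ and $r(\mathrm{Dis})>0$. That is, the model imposes equations on the distribution of the state, but none on the named variables alone. Its *exponent* is
$$\kappa(\theta)=\min\left\{\frac{H_{Q^\theta}(R\mid W)}{r(R)}\;:\;R\geq W,\ r(R)>0\right\}.$$

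The exponent is continuous, finite and strictly positive.

**Lemma 3.** *Let $\mathcal C$ be a compact set of regular parameters. Uniformly in $\zeta$, as $\delta\to0$:*

1. *the set $\{\theta\in\mathcal C:\|Q^\theta_R-\zeta\|\leq\delta\}$ has volume $O(\delta^{d(R)})$;*
2. *the $\delta$-neighbourhood in $\Delta(R)$ of $\mathcal C_R=\{Q^\theta_R:\theta\in\mathcal C\}$ has volume $O(\delta^{r(R)})$.*

*Proof.* By the constant rank theorem, near each point of $\mathcal C$ there are smooth coordinates in which the map is a projection onto $d(R)$ coordinates followed by an inclusion. Both estimates hold for such a map. Finitely many compact coordinate neighbourhoods cover $\mathcal C$. ∎

### 4.2 The Threshold Theorem

We can now locate the sample size at which a model becomes visible.

**Theorem 2.** *Fix a surjective model, a prior $\pi$, and a named partition $W$, with $r(W)=0$ and $r(\mathrm{Dis})>0$. Let $N=N(n)$, and let $\mathrm{TV}_n$ be the total variation distance between $\mathsf{Plant}_{n,N}(\pi)$ and $\mathsf{Null}_{n,N}(\pi)$.*

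1. *If $\limsup\frac{\log N}{2n}<\kappa(\theta)$ for $\pi$-almost every $\theta$, then $\mathrm{TV}_n\to0$.*
2. *If $\liminf\frac{\log N}{2n}>\kappa(\theta)$ for $\pi$-almost every $\theta$, then $\mathrm{TV}_n\to1$.*

*Proof.* Changing $\pi$ slightly in total variation changes both experiments by at most the same amount. By inner regularity, we may assume that $\pi$ has a bounded density and is supported on a compact set $\mathcal C$ of regular parameters, throughout which the relevant strict inequality holds.

*Part 1.* Choose $t$ with
$$\limsup\frac{\log N}{2n}<t<\min_{\mathcal C}\kappa,$$
and put $\delta=e^{-tn}$. Then $(n+N)\delta^2\to0$.

We blur the prior. Let $\nu_n$ be the density of $\tilde Q=Q^\theta+\delta\xi$, where $\xi$ is independent of $\theta$ and uniform in the unit ball of $\{x\in\mathbb R^\Lambda:\sum_ax_a=0\}$.

In either experiment, the learner's data can be generated from $n+N$ independent draws from $Q$, by a randomized procedure that does not depend on $Q$. The first $n$ draws give the labelling. Each later draw selects the state or named part from which an outcome is sampled. The Kullback–Leibler divergence between $Q^\theta$ and $\tilde Q$ is $O(\delta^2)$, uniformly on $\mathcal C$. By Pinsker's inequality, blurring changes each experiment by $O(\delta\sqrt{n+N})=o(1)$.

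It remains to verify (1). For every $R>W$ and $\theta\in\mathcal C$ we have $H_{Q^\theta}(R\mid W)>t\,r(R)$, including when $r(R)=0$. By compactness, there are $\varepsilon>0$ and a compact neighbourhood $\mathcal Q\subset\Delta(\Lambda)$ of $\{Q^\theta:\theta\in\mathcal C\}$ such that
$$\eta_R\geq t\,r(R)+2\varepsilon\qquad\text{for all }R>W.$$
For large $n$, the density $\nu_n$ vanishes outside $\mathcal Q$.

The marginal $\delta\xi_R$ has density $O(\delta^{-(|R|-1)})$ and support of radius $O(\delta)$. By Lemma 3, the density of $\tilde Q_R$ is everywhere
$$O\big(\delta^{-(|R|-1)}\delta^{d(R)}\big)=O\big(e^{nt\,r(R)}\big).$$
Thus (1) holds. By Lemma 2, the blurred experiments are asymptotically indistinguishable given $(u,P)$, and hence also given $u$ and samples from $P$.

*Part 2.* Choose $t$ with
$$\max_{\mathcal C}\kappa<t<\liminf\frac{\log N}{2n},$$
and again put $\delta=e^{-tn}$. The empirical distribution $\hat P$ satisfies
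$$\mathbb E\|\hat P-P\|_1\leq\sqrt{n/N}=o(\delta).\tag{6}$$
Choose $\varepsilon>0$ so that every $\theta\in\mathcal C$ has some $R\geq W$ with $r(R)>0$ and $H_{Q^\theta}(R\mid W)\leq t\,r(R)-2\varepsilon$.

The test answers "planted" if there are $R\geq W$ with $r(R)>0$ and a compatible surjection $\gamma:\Omega\to R$ such that:

- the frequencies of $\gamma$ have conditional entropy at most $t\,r(R)-\varepsilon$ given $W$; and
- $\gamma_*\hat P$ is within $\ell^1$-distance $\delta$ of $\mathcal C_R$.

In the planted experiment, a coarsening of the true labelling qualifies with probability tending to 1, by (6) and the law of large numbers.

In the null experiment, condition on $u$. With probability $1-o(1)$, the map $u$ is surjective and its vector of counts has prior probability at least $n^{-K-1}$. The density of $Q_W$ is bounded, by Lemma 3 and $r(W)=0$. Its conditional density given such a $u$ is therefore $n^{O(1)}$.

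By Lemma 1, each compatible surjection $\gamma$ gives $\gamma_*P$ a density $n^{O(1)}$ on $\Delta(R)$. By Lemma 3, it lies within $2\delta$ of $\mathcal C_R$ with probability at most $n^{O(1)}e^{-nt\,r(R)}$. At most $n^{O(1)}e^{n(t\,r(R)-\varepsilon)}$ maps meet the entropy condition. A union bound and (6) show that the test answers "planted" with probability $o(1)$. ∎

## 5 Inferring Time from Samples

Theorem 2 compares a model with noise. Two models with the same law of $Q_W$ have the same null experiment, so it also lets us compare models that disagree about time.

### 5.1 Every Order Can Be Hidden

**Theorem 3.** *Let $X_1,\dots,X_k$ be $k\geq2$ named variables, each with a finite set of at least two values. Let $\mu$ be any absolutely continuous probability measure on their strictly positive joint distributions. For each ordering $\sigma$ of the variables, there are a model and a prior $\pi_\sigma$ with the following properties.*

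1. *The joint distribution of the named variables has law $\mu$.*
2. *With probability tending to 1, the planted database $D(P)$ is consistent and*
$$X_{\sigma(1)}<_{D(P)}\cdots<_{D(P)}X_{\sigma(k)}.$$
3. *If $\log N=o(n)$, the total variation distance between any two of the laws $\mathsf{Plant}_{n,N}(\pi_\sigma)$ tends to 0. If $\mu$ has compact support, this holds for $N\leq e^{cn}$, for some $c>0$.*

In particular, if $\sigma$ is uniformly random, no learner with this many samples orders a given pair correctly with probability above $1/2+o(1)$.

*Proof.* We describe the identity ordering. The model is the one that Garrabrant et al. (2024, Section 5.2) associate with a complete directed acyclic graph, with its factors broken into coins.

Let $X_i$ take the values $1,\dots,v_i$. Introduce a binary factor $b_{i,x,j}$ for each $i$, each joint value $x$ of $X_{<i}=(X_1,\dots,X_{i-1})$, and each $j<v_i$. Define $X_i$ to be the least $j$ with $b_{i,X_{<i},j}=1$, or $v_i$ if there is none. Take $\Lambda=S$, let $f$ be the identity, and let $W$ be the common refinement of the $X_i$. Call this model $M$.

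By the chain rule, $\theta\mapsto Q^\theta_W$ is a diffeomorphism onto $\Delta(W)$. So $r(W)=0$, and $\mu$ pulls back to a prior. Also $r(\mathrm{Dis})=2^{|B|}-1-|B|>0$. The null law depends only on $\mu$ and the exponent is positive, so part 3 follows from Theorem 2.

We next check that $h(X_i)$ consists of all factors whose first index is at most $i$. A factor at level $i$ changes $X_i$ in a suitable setting. A factor at an earlier level changes $X_{<i}$ in a suitable setting, say from $x$ to $x'$. We can then set the level-$i$ coins so that $x$ and $x'$ give different values of $X_i$. Thus the histories strictly increase with $i$.

Now take any model of $D(M)$, and write $h'$ for the histories of pullbacks to it. Distinct factors of $M$ are orthogonal, and none is orthogonal to itself. So the sets $h'(b)$, for $b\in B$, are disjoint and nonempty, and each $b$ takes both values. We claim that
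$$h'(X)=\bigcup_{b\in h(X)}h'(b)$$
for every partition $X$ of $\Lambda$.

The inclusion from left to right holds because $h(X)$ determines $X$. Conversely, let $b\in h(X)$ and $\beta\in h'(b)$. Choose two elements of the new model that differ only in $\beta$ and give different values of $b$. There are values for the other factors $b'\in B$ at which flipping $b$ changes $X$. We can impose these values by modifying both elements identically on the disjoint sets $h'(b')$. The elements now give different values of $X$, so $\beta\in h'(X)$.

The claim shows that $X_1<_{D(M)}\cdots<_{D(M)}X_k$. Proposition 2 gives part 2. ∎

### 5.2 Examples

We now compute exponents for the two examples in Section 6.2 of Garrabrant (2021).

**Example 1.** Let $\Lambda=\{0,1\}^2$, with binary factors $X$ and $V$, and let $Y=X\oplus V$. Garrabrant proves that $X<_{D(M)}Y$. Suppose that nothing is named.

**Proposition 3.** *In Example 1, $\kappa(\theta)$ is the entropy of $Q^\theta$. For every $\varepsilon\in(0,1)$, the planted and null experiments can be asymptotically distinguished with $(16+\varepsilon)^n$ samples under any prior. Under a prior on sufficiently fair coins, they cannot be distinguished with $(16-\varepsilon)^n$ samples.*

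*Proof.* Let $p$ and $q$ be the probabilities that $X=1$ and $V=1$. Clearly $r(\mathrm{Dis})=1$. Up to symmetry, the two singleton parts of a three-part partition have probabilities
$$(pq,\;p(1-q))\qquad\text{or}\qquad(pq,\;(1-p)(1-q)).$$
The Jacobian determinants are $-p$ and $p-q$. Thus all three-part partitions, and all coarser ones, have codimension 0. The exponent is therefore the entropy, which is at most $\log4$ and approaches $\log4$ for nearly fair coins. Apply Theorem 2. ∎

By Proposition 2, this is the cost of deciding, between these two experiments, whether any nontrivial temporal relation is present.

**Example 2.** Take binary factors $X,V$ and a third factor with values $0,1,*$. Put $Y=X\oplus V$. Let $Z$ equal the third factor if that is 0 or 1, and equal $Y$ otherwise. The state is $(V,Y,Z)\in\{0,1\}^3$. Up to a relabelling of states, this is Garrabrant's model of his Example 2, and he proves that $Y<_{D(M)}Z$.

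Suppose that only $Y$ and $Z$ are named. The *mirror* experiment is the planted experiment with these two names exchanged. By Proposition 2, with probability tending to 1, the exact distribution proves that $Y$ is before $Z$ in one experiment and that $Z$ is before $Y$ in the other.

**Theorem 4.** *Let $0<\varepsilon<2/3$.*

1. *There is a test that, under every prior, distinguishes Example 2 from its mirror with error tending to 0 when $N\geq2^{(2/3+\varepsilon)n}$.*
2. *There is a prior for which the total variation distance between Example 2 and its mirror tends to 0 when $N\leq2^{(2/3-\varepsilon)n}$.*

*Proof.* Define $p,q$ as in Proposition 3, and let $z_0,z_1,z_*$ be the probabilities for the third factor.

*Part 2.* A partition $R\geq W$ splits some number $j$ of the four named cells, so $|R|-1=3+j$. The distribution $Q_W$ is smoothly equivalent to
$$Q(Y=1)=p+q-2pq,\qquad Q(Z=1\mid Y=0)=z_1,\qquad Q(Z=1\mid Y=1)=z_1+z_*.$$
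Hence $r(W)=0$.

Since $V$ and $Z$ are independent given $Y$, a split cell additionally determines $pq$ or $(1-p)q$. Paired with $p+q-2pq$, these have Jacobian determinants $p-q$ and $1-p-q$. The parameter space has dimension 4, so $d(R)=4$ and $r(R)=j-1$ for $j\geq1$.

As $Q^\theta$ approaches the uniform distribution, $H_{Q^\theta}(R\mid W)$ approaches $(j/4)\log2$. Therefore
$$\kappa(\theta)\longrightarrow\min_{j=2,3,4}\frac{j\log2}{4(j-1)}=\frac{\log2}{3}.$$

For small $\eta>0$, consider the parameter
$$p=\tfrac12,\qquad q=\tfrac12+\eta,\qquad z_0=z_1=\tfrac{1-\eta}2,\qquad z_*=\eta.$$
At this point, $Q_W$ is invariant under exchanging $Y$ and $Z$. Since $q\neq1/2$, the pair $(Q_W,q)$ is a local coordinate system. Define the prior by taking $Q_W$ uniform in a small exchange-invariant ball around its value, and $q$ independent and uniform in a small interval around its value.

If $\eta$ and these neighbourhoods are small enough, $\kappa>(1/3-\varepsilon/2)\log2$ on the support. The null law is invariant under the exchange. By Theorem 2, both experiments are within $o(1)$ of it.

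*Part 1.* Regard each named cell $w=(y,z)$ as a subset of $\Omega$. For a nonempty proper subset $E\subset w$, put
$$\alpha_P(E)=\frac{P(E)}{P(w)},\qquad \Phi_P(E)=P(Y=y)^2\,\alpha_P(E)\,(1-\alpha_P(E)).$$
Let $\delta=2^{-(1/3+\varepsilon/4)n}$. The test answers "$Y$ first" if it can choose such a set $E_w$ in each cell so that:

- $|\alpha_{\hat P}(E_w)-1/2|\geq2/n$ for each $w$; and
- the four numbers $\Phi_{\hat P}(E_w)$ are within $\delta$ of one another.

By dominated convergence, it suffices to prove correctness for almost every fixed $\theta$. The estimate (6) holds for this $\delta$. So with probability tending to 1, replacing $\hat P$ by $P$ changes all the values of $\alpha$ and $\Phi$ by $o(\delta)$.

Call $E\subset w$ *true* if it is one of the two fibres of $g$ in $w$. In Example 2, every true set has
$$\Phi_P(E)=c:=p(1-p)q(1-q).$$
It also has $\alpha_P(E)\neq1/2$, provided that $p\neq q$ and $p+q\neq1$. The test therefore answers "$Y$ first" with probability tending to 1.

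In the mirror experiment, a true set in the cell $(y,z)$ has
$$\Phi_P(E)=c\,\frac{P(Y=y)^2}{P(Z=z)^2}.$$
These four numbers do not depend on $n$, and are distinct for almost every $\theta$. For large $n$, an accepted choice can therefore contain at most one true set.

Condition on a surjective $g$, and fix a choice with at least three sets that are not true. The variables $\alpha_P(E_w)$ are independent. A set that is not true splits a fibre of $g$, so its $\alpha_P$ has density $O(n)$ by Lemma 1.

Condition also on $\alpha_P$ in the fourth cell. Acceptance requires each of the other three to have $|\alpha_P-1/2|\geq1/n$ and to put $\alpha_P(1-\alpha_P)$ in a specified interval of length $O(\delta)$. This confines $\alpha_P$ to a set of length $O(n\delta)$. The probability that all three succeed is $O(n^6\delta^3)$. There are at most $2^n$ choices, and $2^nn^6\delta^3\to0$. ∎

If $V$ is named too, the learner can evaluate $\Phi_{\hat P}$ on the true sets and compare the four values with tolerance $N^{-1/3}$. The same calculation shows that this succeeds whenever $N\to\infty$. The exponential cost is thus entirely the cost of finding $V$.

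### 5.3 Learning the Whole Database

Once $D(P)$ is known, all the relations $<_{D(P)}$ are determined. We finish by finding the cost of learning it.

**Theorem 5.** *Let $0<\varepsilon<1$.*

1. *There is an estimator that outputs $D(P)$ with probability tending to 1 when $N\geq(25+\varepsilon)^n$, in the planted experiment of every fixed surjective model and prior. It uses neither the model nor the names.*
2. *No estimator has this property when $N\leq(25-\varepsilon)^n$, even if there are only two possible models, each with a known prior.*

*Proof.* *Part 1.* Choose $\rho>5$ with $\rho^2<25+\varepsilon$, and put $\tau=\rho^{-n}$. Declare a determinant to be zero if its empirical value has absolute value at most $\tau/2$. Every determinant is estimated to within $\|\hat P-P\|_1$, whose expectation is $o(\tau)$. It suffices to show that, with probability tending to 1, no determinant has absolute value in $(0,\tau]$.

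Fix $\theta$ and condition on a surjective $g$. By Lemma 1 and a union bound, $\min_\omega P(\omega)\geq n^{-3}$ with probability $1-O(1/n)$. We bound the probability of a small determinant together with this event.

Consider disjoint $E_1,\dots,E_4$, and let $E_0$ be the complement of their union. If one of the four is empty, the determinant is zero or has absolute value at least $n^{-6}$. If all four are unions of fibres of $g$, it is one of finitely many numbers determined by $\theta$. Neither case causes a failure for large $n$.

Otherwise, all four are nonempty and some fibre contains $\omega\in E_i$ and $\omega'\in E_j$ with $i\neq j$. Condition on the masses of all other outcomes. Then $P(\omega)$ is uniform on $[0,s]$, where $s=P(\omega)+P(\omega')$, and we may assume $s\geq n^{-3}$.

Suppose first that the pair can be chosen with $\{i,j\}$ different from $\{1,4\}$ and $\{2,3\}$. The determinant is then affine in $P(\omega)$. Up to sign, its slope is a sum of one or two of the masses $P(E_l)$ with $l\notin\{0,i,j\}$, so it has absolute value at least $n^{-3}$. The probability of failure is at most $2n^6\tau$. There are at most $5^n$ such quadruples.

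In the remaining case, the determinant is quadratic in $P(\omega)$, with leading coefficient $\pm1$. The probability of failure is at most $4n^3\sqrt\tau$. But now every fibre lies within $E_0$, within $E_1\cup E_4$, or within $E_2\cup E_3$. There are at most $3^K2^n$ such quadruples.

The total probability is at most
$$2n^6(5/\rho)^n+4\cdot3^Kn^3(2/\sqrt\rho)^n,$$
which tends to 0. Dominated convergence over $\theta$ completes part 1.

*Part 2.* Let $\Lambda=\{0,1\}^2\cup\{*\}$, with nothing named. Take three binary factors. The state is $*$ if the third is 0, and is the pair formed by the first two otherwise. Let $p,q,\ell$ be the probabilities that the three factors equal 1.

We have $r(\mathrm{Dis})=1$, and claim that every four-part partition has codimension 0. If $*$ is merged with another state, the three remaining probabilities are, up to symmetry, $\ell pq$, $\ell p(1-q)$ and $\ell(1-p)q$. These determine all three parameters smoothly. If two other states are merged, $\ell$ is determined and the calculation in Proposition 3 applies.

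Thus $\kappa$ is the entropy of $Q^\theta$, which equals $\log5$ at $p=q=1/2$, $\ell=4/5$. Choose a prior supported sufficiently near this point. By Theorem 2, its planted experiment is asymptotically indistinguishable from the null experiment when $N\leq(25-\varepsilon)^n$. This null experiment is itself the planted experiment of the one-state model.

In the five-state experiment, when $g$ is surjective, let $E_1,\dots,E_4$ be the fibres over $00,01,10,11$, and let $E_0$ be the fibre over $*$. The indicators of $E_1\cup E_2$ and $E_1\cup E_3$ are independent given the indicator of $E_0$. In the null experiment, almost surely no four nonempty disjoint sets have this property. An estimator of $D(P)$ that succeeded in both experiments would distinguish them. ∎

## 6 Limitations and Future Work

The questions in this section are open, and nothing above depends on them.

### 6.1 Restricted Families of Partitions

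Our lower bounds are averages over subdivisions in which the outcomes have no useful structure beyond their names. They rule out a general efficient passage from raw samples to temporal order. They do not rule out success when the relevant partitions are known to be simple, for example computable by small circuits.

The proof suggests that the logarithm of the number of admissible partitions should then play the role of $nH$. A theorem of this kind would measure how much prior knowledge about variables is needed to make temporal inference practical.

### 6.2 Growing Models

We have held the model fixed while increasing the number of outcomes. We do not know whether the bound of $25^{n+o(n)}$ samples survives when the model grows with $n$. Our proof uses the fact that the model's own nonzero determinants are bounded away from 0.

### 6.3 Computation

Our upper bounds search through exponentially many partitions, and Theorem 5 says nothing about the work of deducing time from the recovered database. Even when $P$ is given to exponential precision, finding a hidden orthogonality resembles a planted subset-sum problem. It would be interesting to know how much precision allows it to be found in time polynomial in $n$.
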